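\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[skip=5pt plus1pt, indent=0pt]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\OO}{\mathcal O}
\newcommand{\F}{\mathcal F}
\newcommand{\Len}{\operatorname{Len}}

\title{BDSR: Nearly Bayes-Optimal Reconstruction of Yule Species Trees\\ from a Few Gene Trees in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Species trees with thousands of leaves are often estimated by divide-and-conquer. Simulations suggest that dividing costs little accuracy, but the guarantees for these methods concern exact recovery and require many genes. Here the number of genes $K\ge2$ is fixed and the number of species $m$ is large, so every method errs on a constant fraction of the clades. We assume a Yule species tree and error-free gene tree topologies from the multispecies coalescent, with a known constant coalescence rate. Incomplete lineage sorting may be arbitrarily strong.
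We present \texttt{BDSR}, which cuts the gene trees at their common clades into blocks of at most $\tau$ species and analyzes each block as a separate dataset. We prove that, for $m\ge\tau^3$, a tree drawn from the block posteriors can be coupled with a tree drawn from the full posterior at expected normalized Robinson--Foulds distance $\OO(\tau^{-c})$. We also give a polynomial-time algorithm that approximates the full posterior in total variation, on average over the data. Together, these results yield a tree whose expected error is within $\epsilon$ of that of the best possible estimator, using $m\,\epsilon^{-C}$ arithmetic operations. The constants depend on $K$ and on the coalescence rate, but not on $m$.
\end{abstract}

\section{Introduction}

The genealogy of a gene need not match the tree of the species that carry it. A main cause is incomplete lineage sorting (ILS), which is described by the multispecies coalescent (MSC) \cite{rannala}. Estimating a species tree therefore means reconciling several conflicting gene trees, and doing so accurately becomes expensive as the number of species grows.

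Given a prior, the most accurate estimate is a summary of the posterior distribution. Bayesian programs explore this distribution by Markov chain Monte Carlo \cite{heled}, without guarantees on their runtime. In related problems such chains can mix exponentially slowly \cite{vigoda}. Even the likelihood of one gene tree is usually computed by summing over coalescent histories or ancestral configurations \cite{salter,wu}, whose number may be exponential \cite{disanto}. Summary methods such as \texttt{ASTRAL} \cite{astral} optimize a simpler score, and attach local posterior probabilities to branches under simplifying assumptions \cite{sayyari}.

The largest datasets are handled by divide-and-conquer \cite{huson,treemerge,udance}. Recently, Reshef et al.\ \cite{sdsr} introduced \texttt{SDSR}, which splits the species by a spectral method, applies a subroutine to subsets of at most $\tau$ species, and merges the results. In their simulations, the normalized Robinson--Foulds (nRF) error is about the same as that of the subroutine run on all species. Their theory does not cover this observation. Like other analyses of species tree methods \cite{treemerge,shekhar}, it gives conditions under which the output has no errors at all. Their experiments, in contrast, include trees on $10{,}000$ species whose subtrees are reconstructed from as few as four genes. With so few genes errors are unavoidable, and it is not clear that discarding the species outside a subset is harmless. Under strong ILS, gene lineages stay separate across many branches, which links the evidence about different parts of the tree.

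In this paper we ask how much accuracy is lost by dividing, compared with the best estimator that has all the data and unlimited time. We assume a Yule species tree, a known constant coalescence rate, and a fixed number $K\ge2$ of error-free gene tree topologies. We present \texttt{BDSR}, a Bayesian divide-and-conquer method, and make the following contributions:
\begin{itemize}[leftmargin=*]
\item We prove that the posterior is local. If $m\ge\tau^3$ species are cut into blocks of size at most $\tau$, then separate Bayesian analyses of the blocks reproduce the full posterior up to $\OO(\tau^{-c})$ in expected nRF distance (Theorem~\ref{thm:local}). This holds at every level of ILS.
\item We show that the full posterior can be sampled, to expected total variation error $\epsilon$, with $(m/\epsilon)^C$ arithmetic operations (Theorem~\ref{thm:dp}).
\item We obtain an estimator whose expected nRF error is within $\epsilon$ of the minimum over all estimators, at a cost of $m\,\epsilon^{-C}$ operations (Theorem~\ref{thm:main}).
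\end{itemize}
The constants $c,C$ depend on $K$ and on the coalescence rate. We know of no earlier polynomial-time guarantee for this posterior or for its Bayes risk.

Several earlier ideas are close to ours. Mossel \cite{mossel} recovers most edges of a tree from a logarithmic number of sites, in a setting where small subtrees can be found without error. Partitioning schemes for random instances go back to Karp \cite{karp}. El Alaoui and Montanari \cite{alaoui} show that local estimators are nearly optimal on a known amenable graph, given a little side information. Here the graph itself is unknown and there is no side information. Cutting at common clades was used for the deep coalescence parsimony score by Lin, Burleigh and Eulenstein \cite{lin}. Our subroutine combines Wu's ancestral configurations \cite{wu} with dynamic programming over a restricted set of clades \cite{bryant,astral}. Bounds that ensure the gene trees themselves contain all the true clades require many genes \cite{mcnulty}; we use a polynomially larger set of candidates instead. Finally, our coupling follows the idea of disagreement percolation \cite{berg}.

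Section~\ref{sec:setting} defines the model, and Section~\ref{sec:alg} describes the algorithm. Its cost is bounded in Section~\ref{sec:cost} and its accuracy in Section~\ref{sec:theory}. Section~\ref{sec:discussion} discusses limitations. The longer proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}

Let $\T$ be a rooted binary species tree on a set $V$ of $m$ species. Time runs backward from the present, $t=0$. We identify a \emph{population} at time $t$, that is, a branch present at that time, with the set of leaves below it. Above the root there is the single population $V$. A \emph{clade} of a rooted tree is the set of leaves below a node. Two sets are \emph{compatible} if they are nested or disjoint.

\paragraph{The species tree.}
The tree $\T$ follows the Yule model conditioned on $m$ species \cite{gernhard}, with time scaled so that the speciation rate is one. While $j\ge2$ populations remain, a uniformly chosen pair merges at total rate $j$. Hence the density of $\T$, with respect to Lebesgue measure on the node times of each topology, is
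\begin{equation}\label{eq:yule}
\frac{2^{m-1}}{(m-1)!}\,e^{-\Len(\T)},
\end{equation}
where $\Len(\T)$ is the total branch length below the root.

\paragraph{The gene trees.}
Given $\T$, the $K$ genes are independent. Each starts with one lineage per species, and any two of its lineages in the same population coalesce at rate $\lambda>0$. Small values of $\lambda$ mean strong ILS. We observe the rooted topologies $G=(G^1,\dots,G^K)$. Their restrictions to a set $B$ are denoted $G|_B$. A \emph{common clade} is a set that is a clade of all $K$ gene trees.

We write $\PP_n,\E_n$ for this model with $n$ species. Throughout, $c$ and $C$ are positive constants that depend only on $K$ and $\lambda$ and may change from line to line.

\paragraph{Histories and the posterior.}
A \emph{history} $\omega$ consists of the species tree and the $K$ genealogies, with all their event times. Let $N_k(U,t)$ be the number of lineages of gene $k$ in population $U$ at time $t$. The density of $\omega$ is proportional to
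\begin{equation}\label{eq:weight}
W(\omega)=\exp\Big(-\Len(\T)-\lambda\sum_{k=1}^K\int_0^\infty\sum_U\binom{N_k(U,t)}2\,dt\Big).
\end{equation}
Let $g=(g^1,\dots,g^K)$ be gene tree topologies on a set $B$. The posterior $\mu_g$ under $\PP_{|B|}$ has density proportional to $W$ on the histories with gene topologies $g$.

\paragraph{Loss and Bayes risk.}
The nRF distance $d(\T,\T')$ between two rooted trees on $m$ leaves is the number of clades that belong to exactly one of them, divided by $2m$. Estimates need not be binary. The \emph{Bayes risk} is
\[
R^*(m,K)=\min_{\hat\T}\ \E_m\,d(\hat\T(G),\T),
\]
and the \emph{excess risk} of an estimator is its expected loss minus $R^*(m,K)$. For any random tree, the expected distance to it is minimized by its \emph{majority-rule tree}, which consists of the clades with probability above $1/2$ \cite{holder}. Thus the majority-rule tree of $\mu_G$ attains the Bayes risk.

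\section{The \texttt{BDSR} algorithm}\label{sec:alg}

The input is $G$, a threshold $\tau\ge2$, and a subroutine that returns a rooted species tree from a tuple of gene trees.

\paragraph{Step 1: Partitioning.}
Find the maximal common clades of size at most $\tau$, which we call \emph{blocks}. Singletons are common clades, so the blocks partition $V$. The block that contains a leaf $x$ is denoted $B(x)$.

\paragraph{Step 2: Reconstruction.}
For each block $B$, apply the subroutine to $G|_B$. The species are presented in random order, so the law of the output does not depend on their names.

\paragraph{Step 3: Merging.}
In the first gene tree $G^1$, replace the subtree on each block by the tree from Step 2.

\paragraph{A Bayesian subroutine.}
Let $g$ be gene trees on a set $B$ of size $n$. A \emph{state} is a tuple $\sigma=(U;F_1,\dots,F_K)$, where $U\subseteq B$ and each $F_k$ is a partition of $U$ into clades of $g^k$. In a history, each population $U$ has a state at each time, with $F_k$ listing its lineages of gene $k$. View $F_k$ as a set of nodes of $g^k$, and count the nodes of the smallest connected subgraph that contains it. The \emph{width} of $\sigma$ is the maximum of this count over $k$.

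For an integer $w\ge1$, let $\mu_g^w$ be $\mu_g$ conditioned on all states having width at most $w$. If that is impossible, the subroutine returns $g^1$. For a state $\sigma$ of width at most $w$, consider the partial histories of $U$ up to time $t$ that end in $\sigma$ and use only such states. Let $z_\sigma(t)$ be the integral of their weights \eqref{eq:weight}, accumulated up to time $t$. Conditioning on the last event gives
\begin{equation}\label{eq:ode}
z_\sigma'=-\Big(\mathbf 1_{U\ne B}+\lambda\sum_k\binom{|F_k|}2\Big)z_\sigma+\sum_{\sigma^-}z_{\sigma^-}+\sum_{\{\sigma_1,\sigma_2\}}z_{\sigma_1}z_{\sigma_2},
\qquad z_\sigma(0)=\mathbf 1_{|U|=1}.
\end{equation}
The first sum is over states that become $\sigma$ by one coalescence. The second is over unordered pairs of states whose disjoint union is $\sigma$. Both range over states of width at most $w$. The normalizing constant of $\mu_g^w$ is $z_{\sigma^*}(\infty)$, where $\sigma^*=(B;\{B\},\dots,\{B\})$.

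Constraints on the species tree are imposed by deleting states. To forbid a clade $A$, delete the states with $U=A$. To force it, delete those with $U$ incompatible with $A$. Ratios of the resulting constants give all clade probabilities, and hence the majority-rule tree of $\mu^w_g$. Deciding the candidate clades one at a time, by their conditional probabilities, gives an exact sample of the species topology from $\mu_g^w$.

\begin{remark}
The analysis of \texttt{SDSR} \cite{sdsr} requires each partition to be correct. Here a block may fail to be a clade of $\T$, and Step 2 ignores the fact that the block was selected by looking at the data. We show that both effects are small.
\end{remark}

\section{Computational complexity of \texttt{BDSR}}\label{sec:cost}

We count arithmetic operations and comparisons on real numbers.

\paragraph{Complexity of the partitioning and merging steps.}
The common clades of $K$ trees can be found in time $\OO(Km)$ \cite{day}. Selecting the blocks and merging take time $\OO(m)$.

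\paragraph{Complexity of the subroutine.}
The set $F_k$ is the set of leaves of a connected subgraph of $g^k$ with at most $w$ nodes. Given its top node, there are at most $4^w$ such subgraphs. For $k=1$ there are fewer than $2n$ top nodes. For $k>1$ the top node is the most recent common ancestor (MRCA) of $U$, so it is determined by $F_1$. Hence there are at most $2n4^{Kw}$ states, and they can be listed in this way.

The system \eqref{eq:ode} is triangular when states are ordered by increasing $|U|$ and then by decreasing number of lineages. By induction, $z_\sigma$ is a linear combination of the functions
\[
t^{i}e^{-(j+l\lambda)t},\qquad 0\le i\le (K+1)|U|,\quad 0\le j\le|U|,\quad 0\le l\le K\tbinom{|U|}2 ,
\]
with integers $i,j,l$. Indeed, products add these indices, and solving for one more event raises $i$ by at most one and introduces one new exponent. The coefficients can therefore be computed exactly, and the subroutine uses $(Kn4^{Kw})^{\OO(1)}$ operations.

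\paragraph{Overall complexity.}
We will take $w=\OO(\log\tau)$. The total cost is then at most $m\tau^{C}$, on every input.

\section{Theoretical guarantees under the multispecies coalescent model}\label{sec:theory}

The analysis has three parts.
\begin{itemize}[leftmargin=*]
\item[I] Section~\ref{sec:dp} shows that logarithmic width captures almost all of the posterior.
\item[II] Section~\ref{sec:local} shows that the block posteriors together approximate the full posterior.
\item[III] Section~\ref{sec:pipeline} deduces the guarantee for the full algorithm.
\end{itemize}

\subsection{The posterior in polynomial time}\label{sec:dp}

\begin{theorem}\label{thm:dp}
Fix $K\ge1$ and $\lambda>0$ in the model of Section~\ref{sec:setting}. Let $n\ge2$ and $0<\epsilon\le1/2$. For a suitable $w=\OO(\log(n/\epsilon))$,
\[
\E_n\|\mu_G-\mu_G^w\|_{\mathrm{TV}}\le\epsilon .
\]
With $(n/\epsilon)^C$ operations, the subroutine samples a species topology from $\mu^w_G$ and computes a majority-rule tree whose excess risk is at most $2\epsilon$.
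\end{theorem}

The proof is in Appendix~\ref{app:dp}.

\subsection{Locality of the posterior}\label{sec:local}

\begin{theorem}\label{thm:local}
Fix $K\ge2$ and $\lambda>0$ in the model of Section~\ref{sec:setting}, and let $m\ge\tau^3$. Let $\tilde\T$ be the output of \texttt{BDSR} when, given $G$, the block trees are drawn independently from the posteriors $\mu_{G|_B}$. Conditionally on $G$, the trees $\tilde\T$ and $\T$ can be coupled so that
\[
\E_m\, d(\tilde\T,\T)\le C\tau^{-c}.
\]
\end{theorem}

Given $G$, the true tree $\T$ is a draw from the full posterior. The theorem thus bounds the expected transport distance between the two distributions. Its proof uses places where a history separates into independent parts.

\begin{definition}[Pinch]
Let $A$ be a proper subset of the species. A history is \emph{pinched} at $(A,t)$ if $A$ is a population at time $t$ and each gene has exactly one lineage in it. The events within $A$ up to time $t$ form the \emph{inner part}. All other events form the \emph{outer part}.
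\end{definition}

\begin{lemma}\label{lem:pinch}
Under $\mu_g$, condition on pinches at $(A_1,t_1),\dots,(A_r,t_r)$, with the $A_i$ disjoint, and on all events outside their inner parts. Then the inner parts are independent, and the law of the $i$-th depends only on $t_i$ and $g|_{A_i}$.
\end{lemma}
\begin{proof}
Both terms in the exponent of \eqref{eq:weight} are sums of contributions from each inner part and from the rest. The only constraints on the $i$-th inner part are that its gene topologies equal $g|_{A_i}$ and that all its events occur by time $t_i$.
\end{proof}

\begin{remark}[Errors are unavoidable]
For $m\ge4$, the expected number of pinches $(A,1)$ with $|A|=3$ is at least $cm$, by the cyclic construction in Appendix~\ref{app:spine}. Reveal all these pinches and everything outside their inner parts. By Lemma~\ref{lem:pinch}, each of the three species topologies on each such $A$ still has probability at least $c$, since there are finitely many possibilities for $G|_A$. Hence $R^*(m,K)\ge c$.
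\end{remark}

Pinches cannot be read off the gene trees. What we show is that the true history and an independent sample from a block posterior are likely to be pinched at the same set and the same time. Two lemmas are needed. The first controls the selection of the blocks: a property that is rare for a small dataset drawn from the model is also rare for a block. From here on, $x$ is a uniformly random leaf.

\begin{lemma}\label{lem:transfer}
Let $K\ge2$, $m\ge\tau^3$ and $0<\eta\le1$. Let $\chi(g,x)\in[0,1]$ be invariant under relabeling the species. If $\E_n\chi(G,x)\le\eta$ for all $\sqrt\tau\le n\le\tau$, then
\[
\E_m\,\chi(G|_{B(x)},x)\le C(\tau^{-c}+\eta^{c}\log\tau).
\]
\end{lemma}

Let $\omega$ be the true history. Given $G$, draw histories $\omega_B\sim\mu_{G|_B}$ for the blocks, independently of each other and of $\omega$. A \emph{shared pinch} is a pair $(A,t)$, with $t$ a positive integer and $A$ a proper subset of a block $B$, at which both $\omega$ and $\omega_B$ are pinched. Set $t_0=\frac18\log\tau$.

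\begin{lemma}\label{lem:shared}
Let $K\ge2$ and $m\ge\tau^3$. With probability at least $1-C\tau^{-c}$, there is a shared pinch $(A,t)$ with $x\in A$ and $t\ge t_0$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:transfer} and~\ref{app:shared}.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Condition on $G$. Order the shared pinches by $(A,t)\le(A',t')$ if $A\subseteq A'$ and $t\le t'$. There are finitely many, and the maximal ones have disjoint sets.

Given that a particular family of disjoint pinches is shared, the event that it is the family of maximal ones depends only on events outside its inner parts. Condition on the maximal family and on those outside events. By Lemma~\ref{lem:pinch}, the inner parts have the same joint law in $\omega$ as in the histories $\omega_B$. We may thus overwrite the inner parts of the $\omega_B$ with those of $\omega$ without changing the joint law of the $\omega_B$ given $G$. Build $\tilde\T$ from the resulting histories.

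Let $U$ be a population of $\T$ at time $t_0$. If some leaf of $U$ lies in a shared pinch with $t\ge t_0$, then every clade of $\T$ inside $U$ is a clade of $\tilde\T$. Otherwise we lose fewer than $|U|$ clades inside $U$. By Lemma~\ref{lem:shared}, the expected number of clades lost in this way is at most $Cm\tau^{-c}$. The expected number of nodes of $\T$ older than $t_0$ is at most $me^{-t_0}$ (Appendix~\ref{app:spine}). Both trees are binary, so $d(\tilde\T,\T)$ is the number of lost clades divided by $m$.
\end{proof}

\subsection{Guarantee for the full algorithm}\label{sec:pipeline}

\begin{theorem}\label{thm:main}
Fix $K\ge2$ and $\lambda>0$ in the model of Section~\ref{sec:setting}.
\begin{enumerate}[label=(\alph*)]
\item Let $m\ge\tau^3$ and $0<\eta\le1$. If a subroutine has excess risk at most $\eta$ under $\PP_n$ for all $\sqrt\tau\le n\le\tau$, then \texttt{BDSR} with this subroutine has excess risk at most $C(\tau^{-c}+\eta^c\log\tau)$.
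\item For all $m\ge2$ and $0<\epsilon\le1/2$, one can compute from $G$ and $\lambda$, with $m\,\epsilon^{-C}$ operations, a tree $\hat\T$ such that
\[
\E_m\,d(\hat\T,\T)\le R^*(m,K)+\epsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\tilde\T$ be as in Theorem~\ref{thm:local}. By the triangle inequality, for every tree $\mathcal S$,
\[
\big|\,\E[d(\mathcal S,\T)\mid G]-\E[d(\mathcal S,\tilde\T)\mid G]\,\big|\le\E[d(\T,\tilde\T)\mid G].
\]
Up to an error $C\tau^{-c}$, we may therefore compute the excess risk with $\tilde\T$ as the target. The optimal estimate is then the majority-rule tree of $\tilde\T$. It is obtained by applying Step 3 to the majority-rule trees of the block posteriors.

Let $\chi(g)\in[0,1]$ be the expected loss of the subroutine under $\mu_g$, minus the smallest possible expected loss under $\mu_g$. Clades inside different blocks contribute separately to $d$. Hence the conditional excess risk of \texttt{BDSR} for the target $\tilde\T$ equals $\sum_B\frac{|B|}m\chi(G|_B)$. Its mean is $\E_m\chi(G|_{B(x)})$. Since $\E_n\chi(G)\le\eta$, Lemma~\ref{lem:transfer} gives the claim.

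(b) Use the subroutine of Theorem~\ref{thm:dp} with tolerance $1/\tau$, so that $\eta=2/\tau$. By (a), the excess risk is at most $\epsilon$ for some $\tau\le\epsilon^{-C}$. The cost is $m\tau^C$ by Section~\ref{sec:cost}. If $m<\tau^3$, apply Theorem~\ref{thm:dp} to the whole dataset instead, with tolerance $\epsilon/2$.
\end{proof}

The exponent in (b) depends on $K$. A cost linear in $m$ is nevertheless possible uniformly in $K$, as shown in Appendix~\ref{app:uniform}.

\begin{corollary}\label{cor:uniform}
In the same model, for every $\epsilon,\lambda>0$ there is a constant $C(\epsilon,\lambda)$ such that, for all $m,K\ge2$, excess risk at most $\epsilon$ is attained with $C(\epsilon,\lambda)\,m$ operations.
\end{corollary}

\section{Discussion}\label{sec:discussion}

Under the Yule and MSC models, an analysis of all species together has almost no advantage in nRF error over separate analyses of subsets of bounded size. The subset size that is needed depends on the target accuracy and not on the number of species. This supports the general design of methods such as \texttt{SDSR}, although our theorems concern the partition by common clades and not the spectral one.

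The results are theoretical. Our exponents are far from practical, and we have not run simulations. The guarantees are averages over the model. They do not cover an unknown or variable coalescence rate, gene tree estimation error, or horizontal transfer. Also, nRF distance is dominated by small clades, so Theorem~\ref{thm:main} says nothing about any particular deep split. Such splits are covered by the slower algorithm of Theorem~\ref{thm:dp}.

Two questions remain open. Our proof of locality uses a second gene, and we do not know whether the result holds for $K=1$. We also do not know whether the posterior can be sampled in time polynomial in both $m$ and $K$.

\appendix

\section{The history as seen from one leaf}\label{app:spine}

We use the coalescent point process representation of Yule trees \cite{gernhard,lambert}.

\paragraph{Depths on a line and on a cycle.}
A planar dated tree with $n$ leaves is encoded by its \emph{depths} $h_1,\dots,h_{n-1}$, the divergence times of consecutive leaves. Its height is $h=\max_ih_i$, and its length is $\Len=h+\sum_ih_i$. Let $\QQ_n$ be the model with i.i.d.\ $\mathrm{Exp}(1)$ depths. By \eqref{eq:yule}, a Yule tree with a random planar embedding has density $ne^{-\Len}$ in these coordinates. Hence
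\begin{equation}\label{eq:line}
d\PP_n/d\QQ_n=ne^{-h}\le n.
\end{equation}
Equivalently, $\PP_n$ is obtained by placing $n$ leaves on a cycle, with i.i.d.\ $\mathrm{Exp}(1)$ depths in all $n$ gaps, and cutting at the largest depth. In particular, the expected number of nodes older than $t$ is at most $ne^{-t}$.

\paragraph{Stem trees.}
A \emph{stem tree of age $u$} is a Yule tree grown from one lineage at time $u$ until time $0$. As a planar tree it has density $e^{-\Len}$, with the stem included in the length. Its depths are i.i.d.\ $\mathrm{Exp}(1)$ variables, stopped just before the first one that exceeds $u$. Its number of leaves is geometric with mean $e^u$.

\paragraph{The infinite model.}
Now place leaves on $\mathbb Z$, with i.i.d.\ $\mathrm{Exp}(1)$ depths, and run the genes on the resulting tree. Let $U_t$ be the population of a leaf $x$ at time $t$. We call $(U_t)$ the \emph{spine}. On each side of $x$, the record depths form a Poisson process of rate one. Therefore \emph{sisters} join the spine at rate two, and a sister that joins at time $u$ is an independent stem tree of age $u$. The size $|U_t|$ is a sum of two independent geometric variables of mean $e^t$, minus one, so
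\begin{equation}\label{eq:size}
\E|U_t|\le2e^t,\qquad \Pr(|U_t|\le y)\le ye^{-t}.
\end{equation}

Let $\F_t$ be generated by the history of $U_t$ up to time $t$. Fill the cycle with the $n$ depths nearest to $x$. The finite and infinite models then have the same history of $U_t$, with $U_t$ a proper subset of the species, whenever $|U_t|<n/2$. By \eqref{eq:size},
\begin{equation}\label{eq:couple}
\Pr(\text{this coupling fails by time }t)\le4e^t/n.
\end{equation}

\begin{lemma}\label{lem:lineages}
The following hold in the infinite model.
\begin{enumerate}[label=(\roman*)]
\item Let $N$ be the number of lineages of one gene at the top of a stem tree of age $t$. Then $\Pr(N>y)\le Ce^{-cy}$, uniformly in $t$. For $t\ge1$, the same bound holds for the number of lineages in $U_t$ at time $t$, conditionally on $\F_{t-1}$.
\item Given $\F_{t-1}$, the history is pinched at $(U_t,t)$ with probability at least $p_0=p_0(K,\lambda)>0$.
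\end{enumerate}
\end{lemma}
\begin{proof}
(i) For a stem tree with $t<1$, bound $N$ by the number of leaves. Otherwise let $Z$ be the number of populations at time $t-1$ inside the stem tree, or inside $U_t$. It is dominated by a sum of two geometric variables of mean $e$. For the spine it is independent of $\F_{t-1}$.

Condition on the species tree and on the genes up to time $t-1$. Let $y\ge\max(2,16/\lambda)Z$ be an integer. When $j>y$ lineages occupy at most $Z$ populations, the total coalescence rate is at least $\lambda(j^2/Z-j)/2\ge4j^2/y$. The time needed to reach $y$ lineages is thus dominated by a sum of independent exponentials with rates $4j^2/y$, $j>y$. The Chernoff bound with parameter $y$ shows that this time exceeds one with probability at most
\[
e^{-y}\prod_{j>y}\Big(1-\frac{y^2}{4j^2}\Big)^{-1}\le e^{-y/2}.
\]
Combining this with the tail of $Z$ proves (i).

(ii) With probability $e^{-2}$, no sister joins during $(t-1,t]$. In that case the time for a gene to reach one lineage is dominated by a sum of independent exponentials with rates $\lambda\binom j2$, $j\ge2$. Their means are summable, so the sum is less than one with positive probability. The genes are conditionally independent.
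\end{proof}

\section{Proof of Theorem~\ref{thm:dp}}\label{app:dp}

Let $\mathcal B$ be the event that some state of the history has width above $w$. Then $\|\mu_g-\mu_g^w\|_{\mathrm{TV}}\le\mu_g(\mathcal B)$, and $\E_n\mu_G(\mathcal B)=\PP_n(\mathcal B)$. It therefore suffices to bound $\PP_n(\mathcal B)$.

In the infinite model, fix a leaf, a gene and an integer $r\ge0$. Let $r'>r$ be the first integer time at which the spine is pinched. Let $Y$ be the number of lineages of this gene that are on the spine at time $r$ or enter it during $(r,r']$. These lineages coalesce into one by time $r'$, and so span a connected subgraph of the gene tree with fewer than $2Y$ nodes. For every $t\in[r,r+1]$, this subgraph contains the nodes that represent the lineages on the spine at time $t$.

We claim that $\Pr(Y>y)\le Ce^{-cy}$. The initial number of lineages has an exponential tail, by Lemma~\ref{lem:lineages}(i). For any fixed $\theta>0$, the probability that $r'-r>\theta y$ is exponentially small in $y$, by Lemma~\ref{lem:lineages}(ii). The number of lineages that enter during $(r,r+\theta y]$ is compound Poisson, with summands that have a uniformly bounded exponential moment. For small $\theta$ it exceeds $y/2$ with probability at most $e^{-cy}$. The claim follows.

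Restricting the infinite model to $n$ consecutive leaves gives $\QQ_n$, and restriction does not increase widths. A union bound over leaves, genes and $r<w$ handles all times up to $w$. Except with probability $ne^{-w/2}+Kne^{-\lambda w/2}$, the $n$ leaves share a population by time $w/2$ and each gene has one lineage by time $w$. All later states then have width one. By \eqref{eq:line},
\[
\PP_n(\mathcal B)\le n\,\QQ_n(\mathcal B)\le Cn^2e^{-cw},
\]
which is at most $\epsilon$ for some $w=\OO(\log(n/\epsilon))$.

The cost follows from Section~\ref{sec:cost}. Since $0\le d\le1$, replacing $\mu_G$ by $\mu^w_G$ changes the expected loss of any tree by at most their total variation distance. This gives the bound $2\epsilon$ on the excess risk. \qed

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

For $B\subseteq V$, let $\Lambda(B)$ be the total length of the branches of $\T$ whose populations are incompatible with $B$. We first show that $\Lambda(B(x))$ is unlikely to be large. We then compare the subtrees induced by sets with small $\Lambda$ to Yule trees.

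The comparison uses the following auxiliary lemma. For a finite set $S$ of points on the branches of a dated tree $T$, let $R(S)$ be the union of the paths from these points to the top of $T$, and $|R(S)|$ its length. Define a measure $\pi_z$ on such sets, and a function $f_\ell$, by
\[
\int\varphi\,d\pi_z=\sum_{j\ge0}\frac{z^j}{j!}\int_{T^j}\varphi(\{y_1,\dots,y_j\})\,dy,
\qquad f_\ell(T)=\pi_2\{S:|R(S)|\le\ell\}.
\]
Let $T_h$ consist of two independent stem trees of age $h$, joined at the top.

\begin{lemma}\label{lem:moment}
For all $h,\ell\ge0$, we have $\E f_\ell(T_h)^4\le4e^{72\ell}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We may assume that $\tau$ is large. Say that a gene clade is \emph{formed by time $t$} if its MRCA has time at most $t$.

\emph{Step 1: the size of the block.}
Use the coupling \eqref{eq:couple} up to time $t_1=2\log\tau$. It fails with probability at most $4/\tau$. By \eqref{eq:size} and Lemma~\ref{lem:lineages}(ii), with probability $1-C\tau^{-c}$ we have
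\[
\sqrt\tau\le|U_{0.6\log\tau}|\le|U_{0.8\log\tau}|\le\tau<|U_{1.5\log\tau}|,
\]
and the spine is pinched in each of the intervals $[0.6\log\tau,0.8\log\tau]$ and $[1.5\log\tau,t_1]$. The two pinched sets are common clades, so $B(x)$ lies between them. On this event $|B(x)|\ge\sqrt\tau$, the block is a clade of gene 1 formed by time $t_1$, and its MRCA in $\T$ is not the root.

\emph{Step 2: the block nearly agrees with $\T$.}
For any fixed set $B$,
\begin{equation}\label{eq:conflict}
\Pr(B\text{ is a clade of }G^2\mid\T)\le e^{-\lambda\Lambda(B)}.
\end{equation}
To see this, consider a population incompatible with $B$. If one of its lineages that is contained in $B$ coalesces with one that is disjoint from $B$, the new gene clade is incompatible with $B$. Until the first such event, every incompatible population contains lineages of both kinds. Such events therefore occur at rate at least $\lambda$ in each incompatible population, which gives \eqref{eq:conflict}.

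Let $J$ be the number of clades of gene 1 that contain $x$ and are formed by time $t_1$. It is at most one plus the number of lineages that enter the spine by then. In the infinite model, $\E J\le C\log\tau$ by Lemma~\ref{lem:lineages}(i). Given $\T$, gene 2 is independent of gene 1. So \eqref{eq:conflict} and Step 1 give
\begin{equation}\label{eq:Lambda}
\PP_m\big(\Lambda(B(x))>\ell\big)\le C\tau^{-c}+\E_m\min(1,Je^{-\lambda\ell})\le C\tau^{-c}+Ce^{-\lambda\ell}\log\tau .
\end{equation}

\emph{Step 3: summing over sets with small $\Lambda$.}
Call $B$ \emph{admissible} if $\sqrt\tau\le|B|\le\tau$, $\Lambda(B)\le\ell$, and the MRCA of $B$ in $\T$ is not the root. This property depends only on $\T$. Let $\psi(T)$ be the mean of $\chi$ for a uniform leaf and $K$ genes generated on the species tree $T$. Given $\T$, the restriction $G|_B$ follows the MSC on the induced tree $\T|_B$. Hence
\begin{equation}\label{eq:sum}
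\E_m\big[\chi(G|_{B(x)},x);\ B(x)\text{ admissible}\big]\le\frac1m\,\E_m\sum_{B\text{ admissible}}|B|\,\psi(\T|_B).
\end{equation}

On the cycle, a proper arc of leaves is a clade exactly when its two boundary depths exceed its height $h$. The planar subtrees below the non-root internal nodes therefore have intensity at most
\[
m\,e^{-2h-\sum_ih_i}\,dT=m\,e^{-h-\Len(T)}\,dT,
\]
where $dT$ is Lebesgue measure on the depths.

The subtree below the MRCA of $B$ is obtained from $T=\T|_B$ by choosing a finite set $S$ of points on $T$ and attaching a stem tree at each point, on the left or on the right. In this description $\Lambda(B)=|R(S)|$. Lengths add, and the density $e^{-\Len}$ of each attached stem tree integrates to one. Summing over $S$ and the sides leaves the factor $f_\ell(T)$. Thus \eqref{eq:sum} is at most $\int f_\ell\psi\,d\rho$, where
\[
\rho(dT)=n\,\mathbf 1\{\sqrt\tau\le n\le\tau\}\,e^{-h-\Len(T)}\,dT
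\]
and $n=n(T)$ is the number of leaves.

\emph{Step 4: bounding the integral.}
Under $\PP_n$ the tree has density $ne^{-\Len}$, and $\E_ne^{-2h}=\prod_{j=2}^n\frac j{j+2}\le6/n^2$. Since $\psi^2\le\psi$ and $\E_n\psi\le\eta$, the Cauchy--Schwarz inequality gives
\[
\int\psi^2\,d\rho\le\sum_{\sqrt\tau\le n\le\tau}\E_n[e^{-h}\psi]\le C\sqrt\eta\,\log\tau .
\]
Next, $e^{-\Len(T)}dT$ is the law of $T_h$ integrated over $h$, and $\E\,n(T_h)^2\le9e^{2h}$. By Cauchy--Schwarz and Lemma~\ref{lem:moment},
\[
\int f_\ell^2\,d\rho\le\int_0^\infty e^{-h}\min(\tau,3e^h)\,\big(\E f_\ell(T_h)^4\big)^{1/2}dh\le Ce^{36\ell}\log\tau .
\]
Therefore $\int f_\ell\psi\,d\rho\le Ce^{18\ell}\eta^{1/4}\log\tau$. Take $\ell=\frac1{144}\log(1/\eta)$, and add the probability that $B(x)$ is not admissible, which is bounded by Step 1 and \eqref{eq:Lambda}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
The union of four sets, each distributed according to $\pi_2$, is distributed according to $\pi_8$. Hence
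\[
f_\ell^4\le\pi_8\{|R(S)|\le4\ell\}\le e^{72\ell}\int e^{-18|R(S)|}\,d\pi_8 .
\]
The last integral factors over the two stem trees. It suffices to show that its mean is at most $2$ for one stem tree of any age $h$.

The empty set contributes $1$. Let $\alpha_j(h)$ be the mean contribution of the nonempty sets $S$ for which $R(S)$ contains at most $j$ special points, meaning points of $S$ and branching points of the tree. Then $\alpha_0=0$. Suppose the highest special point lies at distance $u$ below the top. It is either a point of $S$, with an arbitrary set below it, or a branching point, with a nonempty set in the two subtrees. Thus
\[
\alpha_{j+1}(h)\le\int_0^he^{-u}e^{-18u}\Big[8\big(1+\alpha_j(h-u)\big)+\big(1+\alpha_j(h-u)\big)^2-1\Big]du .
\]
If $\alpha_j\le1$, the bracket is at most $19$, so $\alpha_{j+1}\le1$. Monotone convergence completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:shared}}\label{app:shared}

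We cut time into periods and show that most periods are well behaved in both histories. In each such period, a change of bounded cost makes the block history copy a pinch of the true one.

Let $L,\Delta,M$ be positive integers, chosen below as functions of $K$ and $\lambda$. We may assume that $\tau$ is large enough that $t_0\ge40L+\Delta$. A \emph{period} is an interval $[s,s+10L]\subseteq[t_0,2t_0]$ with $s$ a multiple of $10L$. The number of periods is $\nu\ge t_0/(20L)$.

Fix a history, a leaf $x$ and a period, and put $a=s+L$ and $b=s+10L$. The \emph{side populations} are the populations at time $a-\Delta$ that are contained in $U_b\setminus U_a$. The \emph{entrance populations} are the side populations at time $a-\Delta$, together with $U_a$ at time $a$. They partition $U_b$.

\begin{definition}[Tame period]
A period is \emph{tame} if the following hold.
\begin{enumerate}[label=(T\arabic*)]
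\item The set $U_b$ is not the set of all species, and the spine is pinched at an integer time in each of $(s+L,s+2L]$, $(s+5L,s+6L]$ and $(s+9L,s+10L]$.
\item $|U_{s+2L}|\le e^{s+4L}\le|U_{s+5L}|$ and $|U_{s+6L}|\le e^{s+8L}\le|U_{s+9L}|$.
\item If $A\supseteq U_a$ is, in every gene, a clade formed by time $b$, then $A$ is a union of entrance populations.
\item The entrance populations contain at most $M$ gene lineages in total.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:tame}
Let $K\ge2$. One can choose $L,\Delta,M$ so that, for all $n\ge\sqrt\tau$,
\[
\PP_n(\text{fewer than }3\nu/5\text{ periods are tame})\le C\tau^{-c}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:shared}]
Write $B=B(x)$ and $\omega'=\omega_B$, and let $U'_t$ be the spine of $x$ in $\omega'$.

\emph{Step 1: many periods are tame in both histories.}
Lemma~\ref{lem:tame} applies directly to $\omega$. For $\omega'$, let $\chi(g,x)$ be the $\mu_g$-probability that fewer than $3\nu/5$ periods are tame, and set $\chi=1$ if $g$ has fewer than $\sqrt\tau$ species. By Lemma~\ref{lem:tame}, $\E_n\chi\le C\tau^{-c}$ for $n\ge\sqrt\tau$. Now apply Lemma~\ref{lem:transfer}. With probability $1-C\tau^{-c}$, we have $|B|\ge\sqrt\tau$ and at least $\nu/5$ periods are tame in both $\omega$ and $\omega'$.

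\emph{Step 2: targets.}
Condition on $x$ and $\omega$, and hence on $G$, and suppose $|B|\ge\sqrt\tau$. The conditional law of $\omega'$ is $\mu_{G|_B}$. In each period that is tame in $\omega$, choose a pinch $(A,r)$ of its spine with integer $r\in(s+5L,s+6L]$, and call it the \emph{target}. The set $A$ is a common clade that contains $x$, and
\[
e^{s+4L}\le|A|\le e^{s+8L}\le\tau^{1/4}.
\]
So $A$ is a proper subset of $B$. It remains to show that $\omega'$ is likely to be pinched at some target.

Call a period with a target \emph{open} if the following hold in $\omega'$:
\begin{itemize}
\item $U_b'\ne B$, and (T4) holds;
\item $A$ is a union of entrance populations, one of which is $U'_a$;
\item in every gene, $A$ is formed by time $b$.
\end{itemize}
A period that is tame in both histories is open. Indeed, let $A_1$ and $A_3$ be the sets of the first and third pinches of $\omega'$ in (T1). By (T2), $|A_1|\le|A|\le|A_3|$. All three sets are clades of $G^1$ that contain $x$, so $U_a'\subseteq A_1\subseteq A\subseteq A_3$. Thus $A$ is formed by time $b$ in every gene, and (T3) applies.

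\emph{Step 3: independent boxes.}
The \emph{box} of a period consists of the speciation and coalescence events of $\omega'$ that occur inside $U'_b\setminus U'_a$ during $(a-\Delta,a]$, or inside $U_b'$ during $(a,b]$. Different periods have disjoint sets $U_b'\setminus U_a'$ and disjoint intervals $(a,b]$, so their boxes are disjoint.

Condition further on all events outside the boxes and, for each period, on the states of its entrance populations and the state of $U_b'$ at time $b$. This determines which periods are open. The content of a box may now be any sequence of events, consistent with $G|_B$, that leads from its entrance states to its final state. Changing one box does not affect the constraints on the others, and the weight \eqref{eq:weight} factors over the boxes. Hence the boxes are conditionally independent.

\emph{Step 4: each open box hits its target with probability at least $\delta$.}
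In an open period, consider the following content. Nothing happens up to time $a$. Between $a$ and $r$, the entrance populations that make up $A$ merge, and then each gene completes the coalescences inside its clade $A$. Between $r$ and $b$, the remaining populations merge with $A$, and then the remaining coalescences required by the final state take place. Such contents have positive total weight, and they are all pinched at $(A,r)$.

Up to a time shift and relabeling, the conditional law of the box and its target are specified by finite data. These are the assignment of at most $M$ lineages to genes and entrance populations, the forests that join these lineages, the populations that form $U_a'$ and $A$, and the integer $r-s$. There are finitely many possibilities. The conditional probability of a pinch at $(A,r)$ is therefore at least some $\delta=\delta(K,\lambda)>0$.

By Steps 3 and 4, the probability that at least $\nu/5$ periods are open and no target is hit is at most $(1-\delta)^{\nu/5}\le\tau^{-c}$. Together with Steps 1 and 2, this proves the lemma.
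\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
By \eqref{eq:couple}, we may work in the infinite model at a cost of $4\tau^{-1/4}$. Tameness of a period is determined by $\F_b$. Call the period \emph{crowded} if $|U_s|>e^{s+L}$. We first show that, given $\F_s$, a period that is not crowded is tame with probability at least $0.9$.

\emph{Condition (T1)} fails with probability at most $3(1-p_0)^L$, by Lemma~\ref{lem:lineages}(ii).

\emph{Condition (T2).} For $t\ge s+L$ we have $\E[\,|U_t|\mid\F_s]\le3e^t$. So each upper bound on a population size fails with probability at most $3e^{-2L}$. A sister joins during $(s+4.5L,s+5L]$ except with probability $e^{-L}$. The first such sister has fewer than $e^{s+4L}$ leaves with probability at most $e^{-L/2}$. The other lower bound is treated in the same way.

\emph{Condition (T3).} Consider the clades of gene 1 that contain $U_a$ and are formed by time $b$. Their number is at most the number of lineages that are on the spine at time $a$ or enter it during $(a,b]$. By Lemma~\ref{lem:lineages}(i), its conditional mean is at most $CL$.

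Condition also on the species tree and on gene 1. Suppose that such a clade $A$ is not a union of entrance populations. Then some side population contains leaves $i\in A$ and $j\notin A$. Throughout $[a-\Delta,a]$ they share a population that does not contain $x$. Their genealogy in gene 2 is not part of $\F_s$, so they coalesce in this interval with conditional probability $1-e^{-\lambda\Delta}$. If they do, gene 2 has a clade that contains $i$ and $j$ but not $x$, and then $A$ is not a clade of gene 2. Thus (T3) fails with probability at most $CLe^{-\lambda\Delta}$.

\emph{Condition (T4).} The expected number of side populations is at most $18Le^{9L+\Delta}$, and below each of them is a stem tree. By Lemma~\ref{lem:lineages}(i) and Markov's inequality, (T4) fails with probability at most $CLe^{9L+\Delta}/M$.

Choose $L$ large, with $1000Le^{-L}\le1/5$, then $\Delta$, and then $M$, so that these probabilities sum to at most $0.1$. By Azuma's inequality, with probability $1-e^{-c\nu}$ at least $4\nu/5$ periods are tame or crowded.

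It remains to count the crowded periods. Let $n_u$ be the size of the sister that joins at time $u$, and set $X=\sum_{u\le2t_0}e^{-u}n_u$. Each term is stochastically dominated by $1+\mathrm{Exp}(1)$, so
\[
\E e^{X/2}\le\exp\big(4t_0(2\sqrt e-1)\big)\le e^{10t_0}.
\]
Hence $X\le24t_0$ except with probability $e^{-2t_0}$. On this event, summing over the starting times of the periods gives
\[
\sum_se^{-s}|U_s|\le2(1+X)\le50t_0\le1000L\nu .
\]
Each crowded period contributes more than $e^L$ to this sum, so there are at most $\nu/5$ of them. Since $\nu\ge c\log\tau$, the lemma follows.
\end{proof}

\section{Proof of Corollary~\ref{cor:uniform}}\label{app:uniform}

It suffices to find $K_0=K_0(\epsilon,\lambda)\ge2$ with $R^*(m,K_0)\le\epsilon/2$ for all $m$. We then apply Theorem~\ref{thm:main}(b), with tolerance $\epsilon/2$, to the first $\min(K,K_0)$ genes.

To bound the Bayes risk we use the triple consensus studied in \cite{rstar}. It contains a set $A$ if, for all distinct $i,j\in A$ and all $l\notin A$, the rooted triple $ij|l$ occurs in more gene trees than either alternative. Such sets are pairwise compatible. The loss is therefore at most the number of missed clades of $\T$, divided by $m$.

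Fix $t,\theta,y>0$ and put $t'=t+(\log3)/\lambda$. In expectation, the cyclic construction gives the following counts of nontrivial clades. At most $me^{-t}$ are older than $t$. At most $2\theta m$ have a parent branch shorter than $\theta$, by memorylessness of the two boundary depths. At most $2me^{t'}/y$ are no older than $t$ and lie in a population at time $t'$ with more than $y$ leaves. Choose $t$, $\theta$ and then $y$ so that these counts total at most $\epsilon m/4$.

Let $A$ be any other nontrivial clade, and let $U$ be its population at time $t'$. In each gene, a pair $i,j\in A$ coalesces by time $t'$ with probability at least $2/3$. When it does, $ij|l$ holds for all $l\notin U$ at once. For $l\in U\setminus A$, the probability of $ij|l$ exceeds that of each alternative by at least $1-e^{-\lambda\theta}$. Hoeffding's inequality and a union bound over the pairs and triples in $U$ now show that $A$ is missed with probability at most $\epsilon/4$, once $K_0$ is large enough in terms of $\epsilon,\theta,y$ and $\lambda$. \qed

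\end{document}
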